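# A Short Proof of an Approximation Scheme for a Balanced 2-Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem studied here is to split $N$ points of $\mathbb R^q$ into two clusters of prescribed sizes, one centered at its centroid and the other at the origin. The cost of a cluster is its cardinality times the sum of the squared distances to its center. Kel'manov and Motkova gave a fully polynomial-time approximation scheme for minimizing the total cost in fixed dimension. It searches a lattice around every input point. We show that one lattice, around an explicitly given point, suffices. The proof reduces to one identity and the Cauchy–Schwarz inequality, and the running time falls by a factor of $N$, to $\mathcal O\big(qN(\sqrt{2q/\varepsilon}+1)^q\big)$.

**Keywords:** Balanced clustering · Euclidean space · Fixed dimension · FPTAS · Linear time

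## 1 Introduction

This note concerns the fully polynomial-time approximation scheme (FPTAS) of Kel'manov and Motkova [1] for a quadratic 2-clustering problem in fixed dimension. Its purpose is to obtain their result by a simpler argument. The main difficulty is to locate the centroid of the unknown cluster. It turns out that the sum of all input points already gives its position to the accuracy needed to start a lattice search.

Section 2 states the problem and compares the result with earlier work. Section 3 proves two lemmas. Section 4 gives the algorithm and the theorem, followed by remarks on the original algorithm.

## 2 Problem Formulation, Related Problems, Known and New Results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\overline y(\mathcal C)=\frac1{|\mathcal C|}\sum_{y\in\mathcal C}y$ for the centroid of $\mathcal C$. As in [1], time is measured in operations on real numbers.

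**Problem 1** (*Balanced variance-based 2-clustering with given center*). *Given* an $N$-element set $\mathcal Y\subset\mathbb R^q$ and an integer $M$ with $1\le M<N$, *find* an $M$-element subset $\mathcal C\subset\mathcal Y$ minimizing
$$
F(\mathcal C)=M\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+(N-M)\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2 .
$$

If the second cluster is also centered at its centroid, the objective becomes that of min-sum all-pairs 2-clustering with squared distances. If the weights $M$ and $N-M$ are dropped as well, it becomes that of 2-means.

When $q$ is part of the input, Problem 1 is strongly NP-hard and has no FPTAS unless P = NP [2]. It admits a polynomial 2-approximation algorithm [3] and a polynomial-time approximation scheme [4].

The main theorem of [1] states that a $(1+\varepsilon)$-approximate solution is found in time
$$
\mathcal O\Big(qN^2\big(\sqrt{2q/\varepsilon}+1\big)^q\Big). \tag{1}
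$$
Its proof uses seven lemmas and is built around the point of the optimal cluster nearest to that cluster's centroid. This point is unknown, so all $N$ input points are tried, each with its own lattice. Kel'manov, Motkova and Shenmaier [5] extended the lattice approach to arbitrary cluster weights. Shenmaier [6] gave a general route to such schemes, using ball coverings and well-separated pair decompositions to construct $\mathcal O(N)$ candidate centers for fixed $q$ and $\varepsilon$.

Here we prove the bound (1), for all $q$ and all $\varepsilon>0$, with $N$ in place of $N^2$. Two ingredients come from [1] and are proved again below: the selection of a cluster for a trial center (Lemma 1), and the use of a 2-approximate solution to scale a lattice. The new ingredient is Lemma 2, which we have not seen used for this problem. It removes the nearest-point argument and the enumeration of input points, and it makes the 2-approximation an immediate case of Lemma 1.

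Our lattice nodes are also placed differently from those of [1]. Some change is necessary, because the algorithm as printed there can miss its guarantee through a boundary effect (Remark 2). Our proof also covers that algorithm once its lattice is corrected (Remark 3).

## 3 Foundations of the Algorithm

Fix an optimal solution $\mathcal C^*$, and put $F^*=F(\mathcal C^*)$ and $c^*=\overline y(\mathcal C^*)$. For $x\in\mathbb R^q$, let $\mathcal B^x$ consist of $M$ points of $\mathcal Y$ with the smallest values of
$$
g^x(y)=(2M-N)\|y\|^2-2M\langle y,x\rangle ,
$$
with ties broken arbitrarily.

**Lemma 1** (cf. [1]). *For every $x\in\mathbb R^q$,*
$$
F(\mathcal B^x)\le F^*+M^2\|x-c^*\|^2 .
$$

*Proof.* Let $\mathcal C\subset\mathcal Y$ have $M$ elements. The vectors $y-\overline y(\mathcal C)$, $y\in\mathcal C$, sum to zero, so expanding the squares gives
$$
\begin{aligned}
F(\mathcal C)+M^2\|x-\overline y(\mathcal C)\|^2
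&=M\sum_{y\in\mathcal C}\|y-x\|^2+(N-M)\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2\\
&=M^2\|x\|^2+(N-M)\sum_{y\in\mathcal Y}\|y\|^2+\sum_{y\in\mathcal C}g^x(y).
\end{aligned}
$$
In the last line only the final sum depends on $\mathcal C$, and $\mathcal B^x$ minimizes it. Hence the left-hand side is no larger at $\mathcal B^x$ than at $\mathcal C^*$. Dropping the nonnegative term $M^2\|x-\overline y(\mathcal B^x)\|^2$ gives the claim. □

**Lemma 2.** *The point $p=\frac1M\sum_{y\in\mathcal Y}y$ satisfies $M^2\|p-c^*\|^2\le F^*$.*

*Proof.* The vector $Mp-Mc^*$ is the sum of the $N-M$ points outside $\mathcal C^*$. By the Cauchy–Schwarz inequality,
$$
M^2\|p-c^*\|^2=\Big\|\sum_{y\in\mathcal Y\setminus\mathcal C^*}y\Big\|^2\le (N-M)\sum_{y\in\mathcal Y\setminus\mathcal C^*}\|y\|^2\le F^*. \qquad\square
$$

## 4 Approximation Algorithm

The algorithm cuts one cube centered at $p$ into equal cells and tries the center of each cell.

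**Algorithm $\mathcal S$.**

*Input:* $\mathcal Y$, $M$ and $\varepsilon>0$.

**Step 1.** Compute $p=\frac1M\sum_{y\in\mathcal Y}y$, $\;H=\frac1M\sqrt{F(\mathcal B^p)}$ and $n=\big\lceil\sqrt{2q/\varepsilon}\,\big\rceil$.

**Step 2.** Divide the cube $p+[-H,H]^q$ into $n^q$ equal cubic cells. Their centers form the lattice
$$
\mathcal D=\Big\{\,p+\tfrac Hn\,(2i_1-1-n,\dots,2i_q-1-n)\;:\; i_1,\dots,i_q\in\{1,\dots,n\}\Big\}. \tag{2}
$$

**Step 3.** Compute $\mathcal B^x$ and $F(\mathcal B^x)$ for every $x\in\mathcal D$.

*Output:* a set of least cost among those found at Step 3.

**Theorem 1.** *For every $\varepsilon>0$, Algorithm $\mathcal S$ returns a $(1+\varepsilon)$-approximate solution of Problem 1 in time $\mathcal O\big(qN(\sqrt{2q/\varepsilon}+1)^q\big)$.*

*Proof.* Lemma 1 at $x=p$ and Lemma 2 give $F(\mathcal B^p)\le 2F^*$. Since $M^2H^2=F(\mathcal B^p)\ge F^*$, we have
$$
M^2\|p-c^*\|^2\le F^*\le M^2H^2\le 2F^* .
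$$
Thus $\|p-c^*\|\le H$, so $c^*$ lies in one of the cells. The center $x\in\mathcal D$ of that cell differs from $c^*$ by at most $H/n$ in each coordinate. (If $H=0$, then $x=p=c^*$.) By Lemma 1,
$$
F(\mathcal B^x)\le F^*+\frac{q}{n^2}\,M^2H^2\le F^*+\frac\varepsilon2\cdot 2F^*=(1+\varepsilon)F^* .
$$

For any one point $x$, computing all values $g^x(y)$ takes $\mathcal O(qN)$ time. The $M$ smallest of $N$ numbers can be selected deterministically in $\mathcal O(N)$ time [7], and evaluating $F(\mathcal B^x)$ takes $\mathcal O(qN)$ time. This is done for $p$ and for at most $n^q\le(\sqrt{2q/\varepsilon}+1)^q$ nodes. □

*Remark 1.* For fixed $q$ and $\varepsilon\le1$, the running time is $\mathcal O\big(N(1/\varepsilon)^{q/2}\big)$, so Algorithm $\mathcal S$ is an FPTAS. This conclusion also holds in the bit model. For rational input, every value $g^x(y)$ has the form $a+b\sqrt{F(\mathcal B^p)}$ with rational $a,b$ of polynomial length, and such numbers can be compared exactly by checking signs and squaring. In arbitrary dimension, $\mathcal B^p$ alone is a 2-approximate solution, found in $\mathcal O(qN)$ time.

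The next two remarks concern the original Algorithm $\mathcal A$ of [1] and are not needed for Theorem 1.

*Remark 2.* For each $y\in\mathcal Y$, Algorithm $\mathcal A$ sets $H=\frac1M\sqrt{F(\mathcal B^y)}$ and $h=H\sqrt{2\varepsilon/q}$. It then tries the nodes $y+h(i_1,\dots,i_q)$ with $i_k\in\mathbb Z$ and $|hi_k|\le H$. Its analysis assumes that every point within distance $H$ of $y$ is within $h\sqrt q/2$ of a node. This can fail near the boundary, and the guarantee can fail with it.

Take $q=1$, $M=10$ and $\varepsilon=0.128$. Let $\mathcal Y$ consist of $-2$, $2$ and five copies each of $-1$ and $1$, so that $g^x(y)=8y^2-20xy$. Choosing the ten points $\pm1$ costs $116$.

For $x>0.4$ we have
$$
\max\{g^x(1),g^x(2)\}<g^x(-1)<g^x(-2).
$$
So $\mathcal B^x$ omits $-2$ and one copy of $-1$, and it costs $(10\cdot13-3^2)+2\cdot5=131$. By symmetry, the cost is also $131$ for $x<-0.4$.

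Consequently, every $y\in\mathcal Y$ gives $H=\sqrt{1.31}$, $h=\sqrt{0.256\cdot1.31}<0.58$ and $H<2h$. The only nodes are $y$ and $y\pm h$, and all exceed $0.42$ in absolute value. The output therefore costs $131>1.128\cdot116$. These inequalities are strict, so the example survives a small perturbation that makes the twelve points distinct.

*Remark 3.* The proof of the approximation factor in Theorem 1 uses only one property of $p$, namely $M^2\|p-c^*\|^2\le F^*$. The point $t\in\mathcal C^*$ nearest to $c^*$, used in [1], has the same property:
$$
M^2\|t-c^*\|^2\le M\sum_{y\in\mathcal C^*}\|y-c^*\|^2\le F^*.
$$
Hence, if Algorithm $\mathcal A$ uses the lattice (2) around each input point, the same proof gives the factor $1+\varepsilon$, with exactly the time bound (1).

Alternatively, one can keep the original nodes and extend their range to $|hi_k|\le H+h/2$. The squared rounding error is then at most $qh^2/4=\varepsilon H^2/2$, as the proof requires, but $+1$ becomes $+2$ in (1). To our recollection, this extended range is the one used in [5].

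## 5 Conclusion

The optimal centroid in Problem 1 lies within $\sqrt{F^*}/M$ of a point computed by a single summation. This yields a short proof of the Kel'manov–Motkova result and a deterministic FPTAS that is linear in $N$ in every fixed dimension.

Lemma 2 relies on the weight of the second cluster being its cardinality. It is natural to ask whether an equally direct starting point exists for the general weights of [5].
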